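# A Sharp Sketch Size for Gaussian Mean Nyström Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström compressive learning summarizes a dataset by averaging kernel features attached to $m$ sampled landmarks. Its excess risk bound relies on a lower restricted isometry property (LRIP). We determine how many landmarks this property requires for a Gaussian kernel of bandwidth $\sigma$ and mixtures of $k$ Diracs or Gaussians centered in a ball of radius $R$ in $\mathbb R^d$. For fixed $d$ and $R/\sigma\to\infty$, there is a sharp threshold at
$$m^\star=(R/\sigma)^{2d}/d!.$$
Above it the distortion of the sketch tends to one, and below it the distortion is exponential in $(R/\sigma)^2$. The threshold depends neither on $k$ nor, under mild conditions, on the data distribution. Its order is the square of the number of landmarks that a fixed grid needs. For Gaussian modeling with uniformly sampled landmarks, we prove that no decoder can achieve the excess risk bound with a subexponential constant from a sketch of smaller order, even if it knows the landmarks and the sketch exactly.

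## 1 INTRODUCTION

In compressive learning, a parametric model is fitted to a short vector of empirical moments instead of the data. Guarantees for this procedure come from an LRIP, which says that distinct elements of the model have sufficiently distinct sketches. For separated mixtures with centers in a ball of radius $R$, and with $k$ and $d$ fixed, $O(\log R)$ random Fourier features suffice (Gribonval et al. 2021, Sections 3 and 4; see also Belhadji et al. 2024).

Chatalic et al. (2022a) replaced random features by Nyström features built on landmarks sampled from the data. They proved an LRIP under an assumption linking the model to the covariance operator of the data, with a sketch size expressed through an effective dimension. They left the verification of this assumption open, so their theorem gives no explicit sketch size for clustering or Gaussian modeling. Later bounds for Nyström mean embeddings (Chatalic et al. 2022b) concern the embedding of the data distribution alone, and do not give an LRIP on a model.

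In this paper we find the sketch size for both tasks, with its leading constant, and show that its order cannot be lowered by changing the decoder. The following table lists the sizes needed for bounded distortion, with $\sigma=1$.

| Sketch | Size | Source |
|---|---|---|
| Random Fourier features | $O(\log R)$ | Gribonval et al. (2021) |
| Best landmarks in $\mathbb R^d$ | $\Theta(R^d)$ | Proposition 4.2 |
| Landmarks designed inside a fixed ball | $O(R^{d+1})$ | Proposition 4.2 |
| Landmarks sampled from a fixed density | $(1+o(1))R^{2d}/d!$ | Theorem 4.1 |

We also verify the assumption of Chatalic et al. (2022a) for densities on a cube. In that case their effective dimension is asymptotically equal to the true threshold. Their extra logarithmic factor, which is of order at least $R^2\log R$, can be removed entirely.

These results rest on a description of the span of $m$ random Gaussian kernel functions. Two earlier lines of work are close to it. In the flat limit, where $m$ is fixed and $\sigma\to\infty$, this span converges to a space of polynomials (Schaback 2005; Barthelmé et al. 2021; Diab et al. 2024). At fixed bandwidth, the Nyström residual is known to tend to zero even outside the sampled region (Yarotsky 2013; Karvonen et al. 2026). A lower bound on the sketch size needs an estimate in the opposite direction: at fixed bandwidth and for growing $m$, *no* element of the span reaches beyond a certain radius. Proving this with the exact radius is the main technical step.

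Section 2 recalls the known guarantee and Section 3 describes the span of the landmarks. The bounds on the sketch size are stated in Section 4 and proved in the appendices.

## 2 FROM EXCESS RISK BOUNDS TO SKETCH SIZES

We fix the sketches and the models in Section 2.1, and recall the guarantee to be studied in Section 2.2.

### 2.1 Sketches and models

All lengths are measured in units of $\sigma$, so the kernel is $\kappa(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/2}$. Let $\mathcal F$ be its reproducing kernel Hilbert space, $\Phi(\mathbf x)=\kappa(\mathbf x,\cdot)$, and $\mathcal A(\mu)=\int\Phi\,d\mu$.

Given distinct landmarks $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_m$ with kernel matrix $\mathbf K_m$, put
$$\Phi_m(\mathbf x)=\mathbf K_m^{-1/2}[\kappa(\tilde{\mathbf x}_j,\mathbf x)]_{j\le m},\qquad \mathcal A_m(\mu)=\int\Phi_m\,d\mu .$$
The sketch of a dataset with empirical distribution $\pi_n$ is $\mathcal A_m(\pi_n)$. If $P_m$ is the orthogonal projection onto $\mathcal F_m=\operatorname{span}_j\Phi(\tilde{\mathbf x}_j)$, then $\|\mathcal A_m(\mu)\|=\|P_m\mathcal A(\mu)\|$ (Chatalic et al. 2022a, Lemma 3.1).

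**Learning tasks** Fix $d,k\ge1$, a width $\gamma\ge0$ and a separation $\varepsilon\ge0$. Let $\pi_{\mathbf c}$ be the Gaussian law with mean $\mathbf c$ and covariance $\gamma^2I$. The model is
$$\mathfrak S_R=\Big\{\sum_{i=1}^k w_i\pi_{\mathbf c_i}:\ w_i\ge0,\ \sum_iw_i=1,\ \|\mathbf c_i\|\le R,\ \|\mathbf c_i-\mathbf c_j\|\ge\varepsilon\ \ (i\ne j)\Big\}.$$
Clustering corresponds to $\gamma=0$ and Gaussian modeling to $\gamma>0$. In the latter case a hypothesis $h$ specifies a density $\pi_h$, and for $\pi\in\mathfrak S_R$ the excess risk is $\mathrm{ER}(\pi,h)=\mathrm{KL}(\pi\|\pi_h)$.

**Distortion** Let $\mathcal G_R$ be the set of unit vectors $\mathcal A(p-q)/\|\mathcal A(p-q)\|$ with $p\ne q$ in $\mathfrak S_R$. The LRIP constant of the sketch relative to the kernel is
$$C_{\mathrm a}=\sup_{g\in\mathcal G_R}\|P_mg\|^{-1}.$$

### 2.2 The known guarantee

Let $\|p-q\|_{\mathcal L}$ be the largest difference between the risks of a hypothesis under $p$ and under $q$. Let $C_{\mathcal F}$ be the best constant in $\|p-q\|_{\mathcal L}\le C_{\mathcal F}\|\mathcal A(p-q)\|$ on $\mathfrak S_R$. It does not involve the landmarks. When $\varepsilon$ is a large enough constant, the analysis of Gribonval et al. (2021) bounds it by a polynomial in $R$.

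The least squares fit of the sketch over $\mathfrak S_R$ yields a hypothesis $\hat h$ satisfying
$$\mathrm{ER}(\pi,\hat h)\le\inf_{p\in\mathfrak S_R}\big(2\|\pi-p\|_{\mathcal L}+4C\|\mathcal A(\pi-p)\|\big)+4C\|\mathcal A(\pi-\pi_n)\|\tag{1}$$
with $C=C_{\mathcal F}C_{\mathrm a}$ (Chatalic et al. 2022a, Proposition 4.2).

To control $C_{\mathrm a}$, that paper uses the covariance operator $\Sigma=\int\Phi\otimes\Phi\,d\pi$ and the leverage function $\mathcal N_{\mathbf x}(\lambda)=\langle\Phi(\mathbf x),(\Sigma+\lambda I)^{-1}\Phi(\mathbf x)\rangle$. Denote its mean under $\pi$ by $\mathcal N(\lambda)$ and its supremum by $\mathcal N_\infty(\lambda)$. We call $\lambda>0$ *admissible* if
$$\sup_{g\in\mathcal G_R}\langle g,\lambda(\Sigma+\lambda I)^{-1}g\rangle<1/3.\tag{2}$$
This restates conditions (19a) and (19b) of that paper, and its Assumption 2 says that an admissible $\lambda$ exists. Its Theorem 4.1 then asks for
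$$m\gtrsim\mathcal N_\infty(\lambda)\log(1/\lambda)\quad\text{or}\quad m\gtrsim\mathcal N(\lambda)\log n\ \text{ with }\ n\gtrsim1/\lambda,\tag{3}$$
for uniform and leverage score sampling respectively.

## 3 GAUSSIAN NYSTRÖM FEATURES

We now describe $P_m$ directly, without going through the covariance operator. Throughout, "with high probability" means with probability tending to one.

### 3.1 The polynomial basis

The functions $e_\alpha(\mathbf x)=e^{-\|\mathbf x\|^2/2}\mathbf x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $\mathcal F$ (Bargmann 1961; Steinwart et al. 2006). Write $f_\alpha=\langle f,e_\alpha\rangle$, and let $Q_L$ be the projection onto $\operatorname{span}\{e_\alpha:|\alpha|\le L\}$. The multinomial formula gives
$$\|Q_L\Phi(\mathbf x)\|^2=\mathbb P\big(\mathrm{Poisson}(\|\mathbf x\|^2)\le L\big).\tag{4}$$
The rank of $Q_L$ is $D_L=(1+o(1))L^d/d!$. The degree that matches $m$ landmarks is therefore
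$$\ell=(d!\,m)^{1/d}.$$

### 3.2 Sampling schemes

**Assumption 1.** *The landmarks are i.i.d. with a law $\nu$ that may depend on $m$. There are a fixed $\theta\in(0,1]$ and numbers $B=B_m\ge2$ with $\log B=o(\log m)$ such that $\nu$ is supported in $[-B,B]^d$ and $\nu(E)\le B\operatorname{vol}(E)^\theta$ for all Borel sets $E$.*

High probability statements remain valid if the joint law of the landmarks is within $o(1)$ of such a law in total variation. We use this without further comment.

**Example 1** (Uniform sampling). *Let $\pi$ have a density in $L^p$ for some $p>1$, and finite moments of all orders. Landmarks drawn uniformly without replacement from an i.i.d. dataset are i.i.d. with law $\pi$. By Markov's inequality, $m\,\pi(\|\mathbf x\|_\infty>B_m)\to0$ for some $B_m=m^{o(1)}$ tending to infinity. Conditioning on this cube and applying Hölder's inequality gives Assumption 1.*

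**Example 2** (Leverage scores). *Let $\pi$ be supported on a fixed cube $[-a,a]^d$, with a density bounded above and away from zero there. The population leverage law $\mathcal N_{\mathbf x}(\lambda)\pi(d\mathbf x)/\mathcal N(\lambda)$ satisfies Assumption 1 for every choice of $\lambda=\lambda_m$, as shown in Appendix D. So does any constant-factor approximation of it.*

### 3.3 Random landmarks truncate the degree

**Theorem 3.1:** *Fix $\eta\in(0,1)$. Under Assumption 1, with high probability as $m\to\infty$,*
$$\|(I-Q_{(1+\eta)\ell})P_m\|\le\ell^{-\eta\ell/8},\tag{5a}$$
$$\|(I-P_m)Q_{(1-\eta)\ell}\|\le\ell^{-\eta\ell/8}.\tag{5b}$$

Combined with (4), this shows that $\|\Phi_m(\mathbf x)\|$ drops from one to zero at the radius $(1+o(1))\sqrt\ell$. The landmarks lie within distance $m^{o(1)}$ of the origin, yet they represent exactly the ball of radius $(d!\,m)^{1/(2d)}$, whatever their law.

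## 4 THEORETICAL ANALYSIS

Section 4.1 contains the main results and Section 4.2 compares them with (3) and with designed landmarks. Section 4.3 outlines the proofs. The parameters $d,k,\gamma,\varepsilon$ are fixed and $R\to\infty$.

### 4.1 Main results

**Theorem 4.1 (Sharp threshold):** *Fix $t>0$ with $t\neq1$, and draw $m=\lfloor tR^{2d}/d!\rfloor$ landmarks under Assumption 1. There is $c>0$ such that, with high probability,*
$$C_{\mathrm a}\le1+e^{-cR^2}\ \text{ if }t>1,\qquad\qquad C_{\mathrm a}\ge e^{cR^2}\ \text{ if }t<1.$$

Adding landmarks can only decrease $C_{\mathrm a}$, so the two bounds extend to larger and to smaller samples from the same law, respectively. No separation is needed.

Theorem 4.1 concerns the uniform LRIP. It leaves open that (1) could hold for smaller sketches through a non-uniform LRIP, a possibility raised by Chatalic et al. (2022a, Section 4.3), or through another decoder. The next theorem rules out both, up to a constant factor in $m$.

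**Theorem 4.2 (All decoders):** *Consider Gaussian modeling with $\gamma>0$ and $k\ge2$. The data are $n$ i.i.d. samples from $\pi$, and $m$ of them, drawn uniformly without replacement, are the landmarks.*

*(a) Fix $t>1$ and let $m\ge t\,k(2R)^{2d}/d!$. Then (1) holds with $C=2C_{\mathcal F}$ with high probability, uniformly over $\pi\in\mathfrak S_R$ and $n\ge m$.*

*(b) There are $c_0,c_1>0$, depending only on $d$ and $\gamma$, such that the following holds for large $R$. Let $m\le c_0R^{2d}$ and $n=\lceil e^{c_1R^2}\rceil$. For every, possibly randomized, estimator $\hat h$ based on the landmarks and the exact sketch, there is $\pi\in\mathfrak S_R$ with*
$$\mathbb P\big(\mathrm{ER}(\pi,\hat h)\ge R^{-2d}\big)\ge1/3 .$$

For $\pi\in\mathfrak S_R$ the infimum in (1) vanishes, and $\|\mathcal A(\pi-\pi_n)\|\le10/\sqrt n$ with probability at least $0.99$. In case (b), any estimator satisfying (1) with confidence $3/4$ must therefore have
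$$C\ge e^{c_1R^2/2}R^{-2d}/40.$$
Thus, when $C_{\mathcal F}$ is polynomial in $R$, the least sketch size for which (1) holds over the whole model with a subexponential constant is $\Theta(R^{2d})$.

### 4.2 What can be improved

We first evaluate the effective dimension in (3).

**Proposition 4.1:** *Let $\pi$ be as in Example 2.*

*(a) Admissible values of $\lambda$ exist for every $R$. They all satisfy $\log(1/\lambda)\ge(2-o(1))R^2\log R$, and*
$$\inf\{\mathcal N(\lambda):\lambda\text{ admissible}\}=(1+o(1))R^{2d}/d!.$$

*(b) If $\gamma=0$, the source condition $\sup_{g\in\mathcal G_R}\|\Sigma^{-s}g\|<\infty$ of Chatalic et al. (2022a, Proposition 4.1) holds for every $R$ and every $s\in(0,1/2)$.*

Both conditions in (3) thus require $m\gtrsim R^{2d+2}\log R$. By Theorem 4.1, they can be replaced by $1+o(1)$ times the smallest admissible effective dimension, and by nothing smaller.

The exponent $2d$ comes from sampling. For $d\ge2$ it can be lowered without leaving the region occupied by the data.

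**Proposition 4.2:** *Let $R$ be large.*

*(a) Some set of $O(R^d)$ landmarks has $C_{\mathrm a}\le2$. Every set of $m$ landmarks has $mC_{\mathrm a}^2\ge cR^d$, for a constant $c>0$.*

*(b) Every neighborhood of the origin contains $O(R^{d+1})$ landmarks with $C_{\mathrm a}\le2$. This remains true under small enough perturbations of these landmarks.*

In Example 2, a large enough dataset therefore contains a good set of $O(R^{d+1})$ landmarks. Neither uniform nor population leverage sampling finds one.

### 4.3 Idea of the proof

**Reduction to polynomials** The part of degree $r$ of $\Phi(\tilde{\mathbf x}_j)$ has norm at most about $r^{-r/2}$. Raising the degree by $\eta\ell$ therefore gains a factor of about $\ell^{-\eta\ell/2}$. For (5a), it suffices to interpolate on the landmarks in degree slightly above $\ell$, with coefficients of size $\ell^{o(\ell)}$.

**Interpolation** As in the study of smallest singular values (Rudelson et al. 2008), we leave one landmark out and evaluate at it a polynomial vanishing on the others. The Remez inequality alone gives a value $\ell^{-C\ell}$, which loses the leading constant. This loss is caused by zeros of multiplicity comparable to $\ell$. A determinant bound shows that near every point, some polynomial vanishing on the landmarks has multiplicity at most $\beta\ell$ in a quantitative sense, for any fixed small $\beta>0$. The Remez inequality can then be applied locally, in degree $2\beta\ell$.

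**Arbitrary decoders** We hide a rare component at distance $R$ from the bulk of the data. By (5a), its samples barely move the sketch. The same estimate shows that the bulk samples make the sketch fluctuate in *every* direction. The Gaussian integration by parts of Malliavin calculus (Nualart 2006) turns these two facts into a bound in total variation.

## 5 CONCLUSION AND PERSPECTIVES

With a Gaussian kernel, sampled landmarks give a uniform LRIP from $(R/\sigma)^{2d}/d!$ landmarks on, and not before. Under uniform sampling, the same order is necessary for the excess risk bound itself. This does not conflict with the good performance of Nyström sketches on particular datasets, but a guarantee of the form (1) cannot explain their advantage over random features when $R/\sigma$ is large.

Our results are asymptotic at fixed dimension. They do not cover greedy sampling or empirical leverage scores, and Theorem 4.2(b) uses that uniform sampling misses rare components. It would be interesting to know whether the exponent $d+1$ in Proposition 4.2 is optimal.

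## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Barthelmé, S. and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.

Belhadji, A. and R. Gribonval (2024). Revisiting RIP guarantees for sketching operators on mixture models. *JMLR* 25(55).

Berger, C. and B. Shaw (1973). Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. AMS* 79.

Blumer, A., A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Brudnyi, Yu. and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Chatalic, A., L. Carratino, E. De Vito and L. Rosasco (2022a). Mean Nyström embeddings for adaptive compressive learning. *AISTATS*. arXiv:2110.10996.

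Chatalic, A., N. Schreuder, A. Rudi and L. Rosasco (2022b). Nyström kernel mean embeddings. *ICML*.

Diab, N. and D. Batenkov (2024). Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600.

Gribonval, R., G. Blanchard, N. Keriven and Y. Traonmilin (2021). Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.* 3. arXiv:2004.08085.

Karvonen, T. and C. Oates (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer.

Rudelson, M. and R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218.

Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.* 21.

Steinwart, I., D. Hush and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.

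Szegő, G. (1975). *Orthogonal Polynomials*. AMS.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Ration. Mech. Anal.* 17.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56.

# Supplementary Material

## A THE SPAN OF RANDOM LANDMARKS

In this appendix, $C$ denotes constants depending only on $d$ and $\theta$. Since $B\ge2$, such constants can be absorbed into powers of $B$. Let $\mathcal P_L$ be the real polynomials of degree at most $L\ge1$, and let $\|p\|_*$ be the Euclidean norm of the coefficients of $p$. It equals the $L^2$ norm of $p$ on the complex unit torus. We use three classical facts.

(F1) For $b\ge1$ and $\|\mathbf y\|_\infty\le b$, both $|p(\mathbf y)|$ and $\|p(\mathbf y+\cdot)\|_*$ are at most $(Cb)^L\|p\|_*$. This follows from the Cauchy–Schwarz inequality.

(F2) $\|p\|_*\le C^L\sup_{[-1,1]^d}|p|$. This is Bernstein's bound on the growth of a polynomial outside an interval, applied in each variable.

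(F3) For a cube $K$, a nonzero $p\in\mathcal P_L$ and $\delta>0$, the Remez inequality of Brudnyi et al. (1973) gives
$$\operatorname{vol}\{\mathbf x\in K:|p(\mathbf x)|\le\delta^L\sup\nolimits_K|p|\}\le4d\,\delta\operatorname{vol}K.$$

By (F2), (F3) and Assumption 1, every $p\in\mathcal P_L$ with $\|p\|_*=1$ satisfies
$$\nu(|p|\le u^L)\le B^Cu^\theta\quad(u>0),\qquad\text{hence}\qquad\int|p|^{-\theta/(2L)}d\nu\le B^C.\tag{6}$$

### A.1 Polynomials on random points

**Lemma A.1:** *Let $W\subset\mathcal P_L$ be a fixed subspace and $N\le\dim W$. Consider the evaluation map $W\to\mathbb R^N$ at $N$ independent points of law $\nu$. With probability at least $1-e^{-N}$, for every $T>0$, at most $C_0N/T$ of its $N$ singular values are below $B^{-TL}$. Here $C_0$ depends only on $d$ and $\theta$.*

**Proof of Lemma A.1:** The product of the singular values is $\prod_j\Delta_j$, where $\Delta_j$ is the distance from the $j$-th evaluation functional to the span of the earlier ones. Equivalently, $\Delta_j$ is the largest value at the $j$-th point of a unit polynomial in $W$ vanishing at the earlier points. Such a polynomial exists because $j-1<\dim W$.

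Conditioning successively and using (6), we get $\mathbb E\prod_j\Delta_j^{-\theta/(2L)}\le B^{CN}$. By Markov's inequality, $\prod_j\Delta_j\ge B^{-CLN}$ with probability at least $1-e^{-N}$.

By (F1) and $N\le D_L$, each singular value is at most $B^{CL}$. If $J$ of them are below $B^{-TL}$, then $B^{-CLN}\le B^{-TLJ+CLN}$. Hence $J\le2CN/T$. ∎

**Lemma A.2 (Interpolation):** *Fix $u>1$ and $\zeta>0$. With high probability there are $p_1,\dots,p_m\in\mathcal P_{u\ell}$ with $p_j(\tilde{\mathbf x}_i)=\mathbf 1_{i=j}$ and $\|p_j\|_*\le\ell^{\zeta\ell}$.*

**Proof of Lemma A.2:** Fix $\beta\in(0,1/2)$ with $u^d-\beta^d>1$ and $18d\beta/\theta<\zeta$. Set
$$L=u\ell,\quad s=\beta\ell,\quad\delta=m^{-3/\theta},\quad T=2C_0\beta^{-d},\quad M=B^{(T+C)L},$$
with $C$ large enough. Note that
$$M=\ell^{o(\ell)},\qquad\delta^{-s}=\ell^{(3d\beta/\theta+o(1))\ell}.\tag{7}$$
Cover $[-B,B]^d$ by $m^{O(1)}$ non-overlapping cubes $K_{\mathbf y}=\mathbf y+[-\delta^3,\delta^3]^d$ contained in $[-2B,2B]^d$.

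Call a finite set $Z$ *good* if, for every center $\mathbf y$, some $p\in\mathcal P_L$ has the following three properties:

- $p$ vanishes on $Z$;
- $\|p\|_*\le M$ and $\|p(\mathbf y+\cdot)\|_*\le M$;
- the part of degree at most $s$ of $p(\mathbf y+\cdot)$ has norm one.

Subsets of good sets are good.

*Step 1: the landmarks form a good set with high probability.* Fix $\mathbf y$. Let $W$ consist of the polynomials in $\mathcal P_L$ whose Taylor coefficients at $\mathbf y$ vanish up to degree $s$. For large $m$,
$$\dim W=D_L-D_s=(u^d-\beta^d+o(1))m\ge m.$$
Apply Lemma A.1 to $W$ and all $m$ landmarks. Let $U\subset\mathbb R^m$ be the span of the left singular vectors with singular value at least $B^{-TL}$. With probability at least $1-e^{-m}$, its codimension is at most $\beta^dm/2<D_s$.

By counting dimensions, there is then $q\in\mathcal P_s$ with $\|q\|_*=1$ and $(q(\tilde{\mathbf x}_j-\mathbf y))_j\in U$. By the definition of $U$ and (F1), some $w\in W$ takes the same values at the landmarks and has $\|w\|_*\le B^{TL}\sqrt m(CB)^L$. The polynomial $p=q(\cdot-\mathbf y)-w$ has the three properties, again by (F1). A union bound over the $m^{O(1)}$ centers finishes this step.

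*Step 2: a fresh point can be separated from a good set.* Let $E(Z)$ be the set of $\mathbf x\in[-B,B]^d$ such that $|p(\mathbf x)|<\delta^{6s}$ for all $p\in\mathcal P_L$ vanishing on $Z$ with $\|p\|_*\le M$.

Suppose $Z$ is good, and take the polynomial $p$ associated with a center $\mathbf y$. Let $\bar p$ be its Taylor polynomial of degree at most $2s$ at $\mathbf y$. Then $\|\bar p(\mathbf y+\delta^3\,\cdot)\|_*\ge\delta^{3s}$, so (F2) gives $\sup_{K_{\mathbf y}}|\bar p|\ge C^{-2s}\delta^{3s}$. By (F3), $|\bar p|\ge C^{-2s}\delta^{5s}$ outside a fraction $4d\delta$ of $K_{\mathbf y}$.

On the whole of $K_{\mathbf y}$ we have $|p-\bar p|\le\sqrt{D_L}\,M\delta^{6s}$. Outside the exceptional fraction, (7) therefore gives, for large $m$,
$$|p|\ge\delta^{6s}\big(C^{-2s}\delta^{-s}-\sqrt{D_L}\,M\big)\ge\delta^{6s}.$$
Summing over the cubes, $\operatorname{vol}E(Z)\le4d\delta(4B)^d$. Hence $\nu(E(Z))\le B^Cm^{-3}$.

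*Step 3: leaving one landmark out.* Let $Z_j$ be the set of landmarks other than $\tilde{\mathbf x}_j$. By independence and Step 2,
$$\mathbb P\big(\exists j:\ Z_j\text{ is good and }\tilde{\mathbf x}_j\in E(Z_j)\big)\le B^Cm^{-2}\to0 .$$
By Step 1, all the $Z_j$ are good with high probability. So with high probability $\tilde{\mathbf x}_j\notin E(Z_j)$ for all $j$. Dividing the corresponding polynomial by its value at $\tilde{\mathbf x}_j$ gives $p_j$, with $\|p_j\|_*\le M\delta^{-6s}\le\ell^{\zeta\ell}$ by (7). ∎

**Lemma A.3 (Sampling):** *Fix $u\in(0,1)$ and $\zeta>0$. With high probability, $\|p\|_*\le\ell^{\zeta\ell}\max_j|p(\tilde{\mathbf x}_j)|$ for all $p\in\mathcal P_{u\ell}$.*

**Proof of Lemma A.3:** Let $L=u\ell$. Apply Lemma A.1 to $\mathcal P_L$ and the first $D_L$ landmarks. Let $W_0$ be the span of the right singular vectors with singular value below $B^{-TL}$. With high probability, $\dim W_0\le C_0m/T$. At least $(1-u^d)m/2$ landmarks remain, and they are independent of $W_0$.

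By (6), there is $b=B^{-CL}$ such that, for every unit $p$, one of the sets $\{p\ge b\}$ and $\{-p\ge b\}$ has $\nu$-measure at least $1/4$. The sets $\{p\ge b\}$, $p\in W_0$, are preimages of half-spaces and have VC dimension $V\le\dim W_0+1$.

The $\epsilon$-net theorem (Blumer et al. 1989) states that $C(V+\log m)$ independent points meet every such set of measure at least $1/4$, with probability at least $1-1/m$. If $T$ is a large enough constant, the remaining landmarks suffice. Thus $\max_j|p(\tilde{\mathbf x}_j)|\ge b\|p\|_*$ for all $p\in W_0$.

For general $p$, write $p=p_0+p_1$ with $p_0\in W_0$ and $p_1\perp W_0$, and let $v=\max_j|p(\tilde{\mathbf x}_j)|$. The singular value decomposition gives $\|p_1\|_*\le B^{TL}\sqrt m\,v$. By (F1), $b\|p_0\|_*\le v+(CB)^L\|p_1\|_*$. Hence $\|p\|_*\le B^{O(\ell)}v\le\ell^{\zeta\ell}v$. ∎

### A.2 From polynomials to the projection

**Proof of Theorem 3.1:** For fixed $u>0$, Stirling's formula and $B=\ell^{o(1)}$ give
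$$\tau(u):=\Big(\sum_{r>u\ell}\frac{(dB^2)^r}{r!}\Big)^{1/2}=\ell^{-(u/2+o(1))\ell},\qquad\omega(u):=\sqrt{\lfloor u\ell\rfloor!}=\ell^{(u/2+o(1))\ell}.$$
Note that $\sqrt{\alpha!}\le\omega(u)$ when $|\alpha|\le u\ell$. Take $\zeta=\eta/16$.

For (5a), write a unit vector of $\mathcal F_m$ as $f=\sum_ja_je^{\|\tilde{\mathbf x}_j\|^2/2}\Phi(\tilde{\mathbf x}_j)$, so that $\sqrt{\alpha!}\,f_\alpha=\sum_ja_j\tilde{\mathbf x}_j^\alpha$. Let $p_j$ be given by Lemma A.2 with $u=1+\eta/2$, with coefficients $p_{j,\alpha}$. Then
$$|a_j|=\Big|\sum_ia_ip_j(\tilde{\mathbf x}_i)\Big|=\Big|\sum_\alpha p_{j,\alpha}\sqrt{\alpha!}\,f_\alpha\Big|\le\ell^{\zeta\ell}\omega(1+\eta/2).$$
It follows that
$$\|(I-Q_{(1+\eta)\ell})f\|\le\tau(1+\eta)\sum_j|a_j|\le\ell^{(\zeta-\eta/4+o(1))\ell}\le\ell^{-\eta\ell/8}.$$

For (5b), let $f$ be a unit vector orthogonal to $\mathcal F_m$. It vanishes at the landmarks. The polynomial $p(\mathbf x)=\sum_{|\alpha|\le(1-\eta/2)\ell}f_\alpha\mathbf x^\alpha/\sqrt{\alpha!}$ thus satisfies $|p(\tilde{\mathbf x}_j)|\le\tau(1-\eta/2)$ for all $j$. By Lemma A.3,
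$$\|Q_{(1-\eta)\ell}f\|\le\omega(1-\eta)\|p\|_*\le\omega(1-\eta)\,\ell^{\zeta\ell}\,\tau(1-\eta/2)\le\ell^{-\eta\ell/8}.$$
Taking adjoints gives (5b). ∎

## B PROOF OF THE SHARP THRESHOLD

From now on, constants may depend on all fixed parameters unless stated otherwise. We fix a unit vector $\mathbf u\in\mathbb R^d$ and write $\mathbf Z\sim\pi_{\mathbf 0}$.

The elements of $\mathcal G_R$ may involve arbitrary cancellations between nearby centers. We control them with a trace argument in the spirit of Berger et al. (1973).

**Lemma B.1:** *Let $f=\sum_{j\le2k}b_j\Phi(\mathbf c_j)$ be a unit vector with $\|\mathbf c_j\|\le R$, and let $\rho=R+2k\sqrt d$. For every integer $r\ge0$,*
$$\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-r+1)f_\alpha^2\le\rho^{2r}.\tag{8}$$
*Moreover,*
$$\Big\|\sum_jb_j\mathcal A(\pi_{\mathbf c_j})\Big\|^2\ge e^{-\gamma^2d(1+4k\rho)}.\tag{9}$$

**Proof of Lemma B.1:** Merge repeated centers, so that the $\Phi(\mathbf c_j)$ form a basis of their span $E$. For $i\le d$, define $T_i:E\to E$ by $T_i\Phi(\mathbf c_j)=c_{j,i}\Phi(\mathbf c_j)$. In coordinates, $(T_ih)_\alpha=\sqrt{\alpha_i+1}\,h_{\alpha+1_i}$, where $1_i$ is the $i$-th unit multi-index. Therefore $\|T_ih\|^2=\sum_\alpha\alpha_ih_\alpha^2$. By the Cauchy–Schwarz inequality, the adjoint of $T_i$ on $E$ satisfies
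$$\|T_i^*h\|^2\le\sum_\alpha(\alpha_i+1)h_\alpha^2=\|T_ih\|^2+\|h\|^2.\tag{10}$$

In the Gram–Schmidt basis of $E$, we have $T_i=\operatorname{diag}(c_{j,i})_j+N_i$ with $N_i$ strictly upper triangular. Sum (10) over the first $J$ basis vectors. The entries of the leading $J\times J$ block cancel, which leaves
$$\sum_{j\le J<j'}(N_i)_{jj'}^2\le J.$$
Summing over $J<2k$ gives $\|N_i\|_{\mathrm{HS}}^2\le2k^2$. Consequently $\|T_i-T_i^*\|\le2k$, and the triangle inequality gives $\sum_i\|T_ih\|^2\le\rho^2\|h\|^2$ on $E$. Iterating the last bound proves (8), whose left side equals $\sum_{i_1,\dots,i_r}\|T_{i_1}\cdots T_{i_r}f\|^2$.

For (9), let $\boldsymbol\omega$ be a standard Gaussian vector and $\psi(\boldsymbol\omega)=|\sum_jb_je^{\mathrm i\langle\boldsymbol\omega,\mathbf c_j\rangle}|^2$. Then $\mathbb E\psi=1$, and
$$\mathbb E[\omega_i^2\psi]=\sum_{j,j'}b_jb_{j'}\big(1-(c_{j,i}-c_{j',i})^2\big)\kappa(\mathbf c_j,\mathbf c_{j'})=1+2\langle T_if,(T_i-T_i^*)f\rangle\le1+4k\rho.$$
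The left side of (9) is $\mathbb E[\psi e^{-\gamma^2\|\boldsymbol\omega\|^2}]$, so Jensen's inequality concludes. ∎

Let $g_R$ be the unit vector proportional to $\mathcal A(\pi_{R\mathbf u}-\pi_{-R\mathbf u})$. For large $R$ it belongs to $\mathcal G_R$: take two uniform mixtures that share $k-1$ fixed centers.

**Lemma B.2:** *Fix $t>0$ with $t\ne1$. There is $c>0$ such that the following holds for large $R$.*

*(a) If $t>1$, then $\|(I-Q_{tR^2})g\|\le e^{-cR^2}\|g\|$ for every $g=\sum_{j\le2k}b_j\mathcal A(\pi_{\mathbf c_j})$ with $\|\mathbf c_j\|\le R$.*

*(b) If $t<1$, then $\|Q_{tR^2}g_R\|\le e^{-cR^2}$.*

**Proof of Lemma B.2:** (a) Put $f^{\mathbf z}=\sum_jb_j\Phi(\mathbf c_j+\mathbf z)$. Its norm does not depend on $\mathbf z$, and we scale it to one. Then $g=\mathbb Ef^{\mathbf Z}$, and $\|g\|\ge e^{-O(R)}$ by (9).

Choose $\xi>0$ with $v:=t/(1+2\xi)^2>1$. For $\|\mathbf z\|\le\xi R$ and large $R$, (8) holds for $f^{\mathbf z}$ with $\rho=(1+2\xi)R$. Multiplying by $(v-1)^r/r!$ and summing over $r$ gives $\sum_\alpha v^{|\alpha|}(f^{\mathbf z}_\alpha)^2\le e^{(v-1)\rho^2}$. As $tR^2=v\rho^2$,
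$$\|(I-Q_{tR^2})f^{\mathbf z}\|^2\le e^{-(v\log v-v+1)\rho^2}.$$
Also, $\mathbb P(\|\mathbf Z\|>\xi R)$ is exponentially small in $R^2$. Averaging over $\mathbf Z$ and dividing by $\|g\|$ proves (a).

(b) Choose $\xi\in(0,1)$ with $(1-\xi)^2>t$. By (4) and the Poisson lower tail bound, $\|Q_{tR^2}\Phi(\pm R\mathbf u+\mathbf z)\|$ is exponentially small in $R^2$, uniformly over $\|\mathbf z\|\le\xi R$. Average over $\mathbf Z$ as before, and use $\|\mathcal A(\pi_{R\mathbf u}-\pi_{-R\mathbf u})\|^2\to2(1+2\gamma^2)^{-d/2}$. ∎

**Proof of Theorem 4.1:** Here $\ell/R^2\to t^{1/d}$, so $\ell^{-\eta\ell/8}$ decays faster than any exponential in $R^2$.

If $t>1$, choose $\eta$ with $(1-\eta)t^{1/d}>1$. By (5b) and Lemma B.2(a), every $g\in\mathcal G_R$ satisfies
$$\|(I-P_m)g\|\le\|(I-Q_{(1-\eta)\ell})g\|+\ell^{-\eta\ell/8}\le e^{-cR^2}.$$
The Pythagorean theorem gives the upper bound on $C_{\mathrm a}$.

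If $t<1$, choose $\eta$ with $(1+\eta)t^{1/d}<1$. By (5a) and Lemma B.2(b),
$$\|P_mg_R\|\le\|Q_{(1+\eta)\ell}g_R\|+\ell^{-\eta\ell/8}\le e^{-cR^2}.\qquad∎$$

## C PROOF OF THE BOUNDS FOR ALL DECODERS

By exchangeability, we may take the first $m$ data points as landmarks.

**Proof of Theorem 4.2(a):** Some component of $\pi$ has weight at least $1/k$. Fix $t'\in(1,t)$. With high probability, at least $t'(2R)^{2d}/d!$ landmarks come from this component.

Translate its center to the origin. This acts isometrically on $\mathcal F$ and maps the model into $\mathfrak S_{2R}$. Given the component labels, these landmarks become i.i.d. with law $\pi_{\mathbf 0}$, which does not depend on $\pi$. Theorem 4.1 at radius $2R$ gives $C_{\mathrm a}\le2$ with high probability, and (1) follows. ∎

For part (b) we need two lemmas. Constants in the rest of this appendix depend only on $d$ and $\gamma>0$.

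**Lemma C.1:** *Suppose that $m$ is large and $\|(I-Q_{2\ell})P_m\|\le\ell^{-\ell/16}$. Then*
$$\|\Phi_m(\mathbf y)\|\le2^\ell e^{-\|\mathbf y\|^2/4}+\ell^{-\ell/16}\qquad(\mathbf y\in\mathbb R^d),\tag{11}$$
*and, for a constant $C_3>0$, the Jacobian $D\Phi_m$ satisfies*
$$\mathbf M:=\mathbb E\big[D\Phi_m(\mathbf Z)D\Phi_m(\mathbf Z)^\top\big]\succeq e^{-C_3\ell}I.\tag{12}$$

**Proof of Lemma C.1:** The bound (11) follows from (4) and $\mathbb P(\mathrm{Poisson}(v)\le2\ell)\le2^{2\ell}e^{-v/2}$.

For a unit vector $\mathbf b\in\mathbb R^m$, the function $f=\langle\mathbf b,\Phi_m(\cdot)\rangle$ is a unit vector of $\mathcal F_m$. The first and second directional derivatives of $\Phi$ have norms $1$ and $\sqrt3$, so everywhere
$$\|\nabla f\|\le1,\qquad\|\nabla^2f\|\le\sqrt3.\tag{13}$$

Write $Q_{2\ell}f=e^{-\|\cdot\|^2/2}p$. Since $\alpha!\le(2\ell)^{|\alpha|}$ for $|\alpha|\le2\ell$, we have
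$$\|p(\sqrt\ell\,\cdot)\|_*\ge2^{-\ell}\|Q_{2\ell}f\|\ge2^{-\ell-1}.$$
Also, $|f-Q_{2\ell}f|\le\ell^{-\ell/16}$ pointwise. By (F2), some $\mathbf y_1\in[-\sqrt\ell,\sqrt\ell]^d$ thus has $|f(\mathbf y_1)|\ge e^{-C_1\ell}$. By (11), any $\mathbf y_2$ with $\|\mathbf y_2\|^2=4(C_1+2)\ell$ has $|f(\mathbf y_2)|\le e^{-C_1\ell}/2$.

The mean value theorem gives a point of norm $O(\sqrt\ell)$ at which $\|\nabla f\|\ge3e^{-C_2\ell}$. By (13), $\|\nabla f\|\ge e^{-C_2\ell}$ on the ball of radius $e^{-C_2\ell}$ around that point. This ball has $\pi_{\mathbf 0}$-measure $e^{-O(\ell)}$. Hence $\mathbf b^\top\mathbf M\mathbf b=\mathbb E\|\nabla f(\mathbf Z)\|^2\ge e^{-C_3\ell}$. ∎

**Lemma C.2:** *Under the hypothesis of Lemma C.1, let $N\ge8e^{C_3\ell}$ and $G=\sum_{i\le N}\Phi_m(\mathbf Z_i)$ with independent $\mathbf Z_i\sim\pi_{\mathbf 0}$. For every $\mathbf v\in\mathbb R^m$,*
$$\mathrm{TV}(G,G+\mathbf v)\le4de^{2C_3\ell}/N+CN\|\mathbf v\|.$$

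**Proof of Lemma C.2:** View $G$ as a function of $\mathbf Y=(\mathbf Z_1,\dots,\mathbf Z_N)\in\mathbb R^{dN}$. Let $J$ be its Jacobian and $s=\min_{\|\mathbf b\|=1}\|J^\top\mathbf b\|$. By (13), $J$ is $\sqrt3$-Lipschitz in operator norm, and so is $s$.

The matrix $JJ^\top/N$ is an average of $N$ independent matrices with mean $\mathbf M$ and squared Hilbert–Schmidt norm at most $d$. By Chebyshev's inequality and (12), we have $s^2\ge Ne^{-C_3\ell}/2\ge4$ except with probability at most $4de^{2C_3\ell}/N$.

Put $\chi=\min(1,(s-1)_+)$ and $J^+=J^\top(JJ^\top)^{-1}$. Define the vector field $\mathbf W=\chi J^+\mathbf v$, equal to zero where $\chi=0$. Where $s\ge1$, we have $\|J^+\|\le1$, and the differential of $J\mapsto J^+$ has norm at most $3$. So $\|\mathbf W\|\le\|\mathbf v\|$, the field $\mathbf W$ is $7\|\mathbf v\|$-Lipschitz, and $J\mathbf W=\chi\mathbf v$.

Let $\varphi:\mathbb R^m\to[0,1]$ be smooth with compact support. Gaussian integration by parts gives
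$$\frac d{dt}\mathbb E[\chi\,\varphi(G+t\mathbf v)]=\mathbb E\big\langle\nabla_{\mathbf Y}[\varphi(G+t\mathbf v)],\mathbf W\big\rangle=\mathbb E\big[\varphi(G+t\mathbf v)\big(\gamma^{-2}\langle\mathbf Y,\mathbf W\rangle-\operatorname{div}\mathbf W\big)\big].$$
The right side is at most $(\sqrt{dN}/\gamma+7dN)\|\mathbf v\|$ in absolute value. Integrate over $t\in[0,1]$. Removing the factor $\chi$ changes the resulting difference by at most $\mathbb P(s<2)$. Taking the supremum over $\varphi$ proves the lemma. ∎

**Proof of Theorem 4.2(b):** A sketch and its landmarks determine the sketch built on any subset of these landmarks. We may therefore take $m=\lfloor c_0R^{2d}\rfloor$. Set $c_1=\min(1/50,1/(20\gamma^2))$, and choose $c_0\le1/120$ so small that
$$\ell\le R^2/100,\qquad4C_3\ell\le c_1R^2.\tag{14}$$
With $w=12R^{-2d}$, consider the two distributions
$$\pi_\pm=(1-w)\pi_{\mathbf 0}+w\,\pi_{\pm R\mathbf u}\in\mathfrak S_R.$$

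*No hypothesis fits both.* For large $R$, the half-space $\{\langle\mathbf x,\mathbf u\rangle>R/2\}$ has measure at least $0.9w$ under $\pi_+$ and at most $0.1w$ under $\pi_-$. Hence $\|\sqrt{\pi_+}-\sqrt{\pi_-}\|_{L^2}\ge0.6\sqrt w$. The Kullback–Leibler divergence dominates the square of this distance. By the triangle inequality, every $h$ satisfies
$$\max_\pm\mathrm{ER}(\pi_\pm,h)\ge0.09w\ge R^{-2d}.\tag{15}$$

*The observations are close in law.* Write $\mathbf x_i=\mathbf Z_i\pm\xi_iR\mathbf u$, with independent $\mathbf Z_i\sim\pi_{\mathbf 0}$ and Bernoulli labels $\xi_i$ of mean $w$. The contribution of the landmarks to the sketch is known. The observation is thus equivalent to
$$O_\pm=\Big(\mathbf x_1,\dots,\mathbf x_m,\ \sum_{i>m}\Phi_m(\mathbf x_i)\Big).$$
Define a reference observation $O_0$ by taking $\mathbf Z_1,\dots,\mathbf Z_m$ as landmarks and summing $\Phi_m(\mathbf Z_i)$ only over the $i>m$ with $\xi_i=0$. Let $N=\lfloor n/2\rfloor$. The following four events hold together with probability at least $0.9-o(1)$.

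1. No landmark has label $1$. This fails with probability at most $mw\le0.1$.
2. The points $\mathbf Z_1,\dots,\mathbf Z_m$ satisfy the hypothesis of Lemma C.1. This holds with high probability by (5a) with $\eta=1/2$.
3. At least $N$ indices $i>m$ have label $0$. This holds with high probability because $w\to0$ and $m=o(n)$.
4. Every point with label $1$ has $\|\mathbf Z_i\|\le R/2$. This fails with probability at most $n2^{d/2}e^{-R^2/(16\gamma^2)}=o(1)$.

Condition on the labels and on all the $\mathbf Z_i$, except the first $N$ with $i>m$ and label $0$. This conditioning determines the four events. When they hold, $O_\pm$ and $O_0$ have the same landmarks. Their sums are $G+\mathbf v_0+\mathbf v_\pm$ and $G+\mathbf v_0$, where $G$ is as in Lemma C.2, $\mathbf v_0$ is fixed, and $\mathbf v_\pm$ collects the points with label $1$.

By (11), (14) and $\ell\asymp R^2$,
$$\|\mathbf v_\pm\|\le n\big(2^\ell e^{-R^2/16}+\ell^{-\ell/16}\big)\le ne^{-R^2/20}.$$
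Lemma C.2 and (14) bound the conditional total variation distance by $O(n^{-1/2}+n^2e^{-R^2/20})=o(1)$. Hence $\mathrm{TV}(O_\pm,O_0)\le0.1+o(1)$, and $\mathrm{TV}(O_+,O_-)\le0.2+o(1)$.

By (15), the probabilities that the excess risk is at least $R^{-2d}$ under $\pi_+$ and under $\pi_-$ add up to at least $0.8-o(1)$. One of them is at least $1/3$. ∎

## D REMAINING PROOFS

### D.1 The covariance operator

The eigenvalue decay behind the next computation is classical in dimension one (Widom 1964). We also need to locate the eigenspaces, so we give a direct argument.

Let $K=[-a,a]^d$ and write $\lambda=L^{-L}$ with $L\to\infty$. Put $\tau_M=(\sum_{r>M}(da^2)^r/r!)^{1/2}$, so that $\tau_{uL}=\lambda^{u/2+o(1)}$ for fixed $u>0$. For $f\in\mathcal F$, let $p_M(\mathbf x)=\sum_{|\alpha|\le M}f_\alpha\mathbf x^\alpha/\sqrt{\alpha!}$. Then
$$|e^{\|\mathbf x\|^2/2}f(\mathbf x)-p_M(\mathbf x)|\le\tau_M\|f\|\qquad(\mathbf x\in K).\tag{16}$$
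By (F2) and (F3) on $K$, we have $\|p_M\|_*\le C^M\|p_M\|_{L^2(\pi)}$. Recall also that $\|f\|_{L^2(\pi)}^2=\langle f,\Sigma f\rangle$.

Let $\Pi_b$ be the spectral projection of $\Sigma$ on $[0,b]$. Every unit vector $f$ in the range of $\Pi_{L\lambda}$ therefore satisfies
$$\|p_L\|_*\le C^L(\sqrt{L\lambda}+\tau_L)=\lambda^{1/2+o(1)}.\tag{17}$$

**Proof of Proposition 4.1:** (a) Let $S=\lambda(\Sigma+\lambda I)^{-1}$ and fix $\eta\in(0,1)$. By (17),
$$\|Q_{(1-\eta)L}\Pi_{L\lambda}\|\le\sqrt{\lfloor(1-\eta)L\rfloor!}\;\lambda^{1/2+o(1)}\to0.$$
Moreover, $\|\Sigma^{1/2}(I-Q_M)\|_{\mathrm{HS}}^2=\int\|(I-Q_M)\Phi\|^2d\pi\le\tau_M^2$. Since $S\preceq\Pi_{L\lambda}+I/L$ and $I-S\preceq\Sigma/\lambda$, we obtain
$$\|S^{1/2}Q_{(1-\eta)L}\|\to0,\qquad\|(I-S)^{1/2}(I-Q_{(1+\eta)L})\|_{\mathrm{HS}}\to0.\tag{18}$$
Computing $\mathcal N(\lambda)=\operatorname{tr}(I-S)$ in the basis $(e_\alpha)$ and letting $\eta\to0$ gives
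$$\mathcal N(\lambda)=(1+o(1))L^d/d!.\tag{19}$$

Now take $L=tR^2$. If $t>1$, then (18) and Lemma B.2(a) give $\sup_{g\in\mathcal G_R}\langle g,Sg\rangle\to0$. So $\lambda$ is admissible for large $R$, and hence also for all smaller radii.

If $t<1$, then (18) and Lemma B.2(b) give $\langle g_R,Sg_R\rangle\to1$, so $\lambda$ is not admissible. No larger value is admissible either, because $S$ increases with $\lambda$. Together with (19) and the monotonicity of $\mathcal N$, this proves (a).

(b) Fix $R$ and let $g\in\mathcal G_R$. By (8), the part of degree $r$ of $g$ has norm at most $\rho^r/\sqrt{r!}$. Let $f$ be a unit vector in the range of $\Pi_\lambda$. For $r\le L$, its part of degree $r$ has norm at most $\sqrt{r!}\,\|p_L\|_*$. By (17),
$$|\langle g,f\rangle|\le(L+1)\rho^L\|p_L\|_*+\Big(\sum_{r>L}\frac{\rho^{2r}}{r!}\Big)^{1/2}\le\lambda^{1/2+o(1)}.$$
Thus $\|\Pi_\lambda g\|^2\le\lambda^{1+o(1)}$ as $\lambda\to0$, uniformly in $g$. In particular $g\perp\ker\Sigma$. Since $\|\Sigma\|\le1$,
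$$\|\Sigma^{-s}g\|^2\le\sum_{i\ge0}2^{2s(i+1)}\|\Pi_{2^{-i}}g\|^2,$$
which is bounded uniformly in $g$ when $s<1/2$. ∎

**Proof of the claim in Example 2:** We have $\mathcal N_{\mathbf x}(\lambda)=\sup\{f(\mathbf x)^2:\langle f,(\Sigma+\lambda I)f\rangle\le1\}$. For such $f$ and small $\lambda$, the error in (16) with $M=2L$ is at most $\tau_{2L}\lambda^{-1/2}\le1$. Hence $\|p_{2L}\|_{L^2(K)}\le C$.

The orthonormal Legendre polynomials on $[-1,1]$ are bounded by $C(1-x^2)^{-1/4}$, uniformly in the degree (Szegő 1975, Theorem 7.3.3). Expanding $p_{2L}$ in their rescaled tensor products gives
$$\mathcal N_{\mathbf x}(\lambda)\le CL^d\prod_i(a^2-x_i^2)^{-1/2}.$$
By (19), the density of the leverage law is at most $C\prod_i(a^2-x_i^2)^{-1/2}$. The same bound holds for $\lambda$ bounded away from zero, because $1/(1+\lambda)\le\mathcal N_{\mathbf x}(\lambda)\le1/\lambda$. This majorant lies in $L^{3/2}(K)$, so Assumption 1 holds with $\theta=1/3$ and a constant $B$. ∎

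### D.2 Designed landmarks

**Lemma D.1:** *There is $\delta_0>0$, independent of $R$, such that $C_{\mathrm a}\le2$ whenever $\|(I-P_m)\Phi(\mathbf x)\|\le\delta_0$ for all $\|\mathbf x\|\le R+1$.*

**Proof of Lemma D.1:** Suppose not. Normalizing the residuals of the offending vectors, we find radii $R_i$, vectors $g_i\in\mathcal G_{R_i}$ and unit vectors $f_i$ such that $\langle f_i,g_i\rangle\ge1/2$ and $|f_i|\le1/i$ on the ball of radius $R_i+1$.

Along a subsequence, the $2k$ centers of $g_i$ split into groups of bounded diameter whose mutual distances tend to infinity. Write $g_i=\sum_bw_{i,b}g_{i,b}$, where $g_{i,b}$ is a unit vector built on group $b$.

Translate one center of group $b$ to the origin. By Lemma B.2(a), applied with arbitrarily large radii, the translated vectors $g_{i,b}$ have uniformly small tails in the basis $(e_\alpha)$. They therefore converge in norm along a further subsequence. By the Riemann–Lebesgue lemma, vectors from different groups are asymptotically orthogonal, so the $w_{i,b}$ are bounded.

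The corresponding translates of $f_i$ tend weakly to zero, because any weak limit point is analytic and vanishes on the unit ball. Thus $\langle f_i,g_{i,b}\rangle\to0$ for every $b$, which contradicts $\langle f_i,g_i\rangle\ge1/2$. ∎

**Proof of Proposition 4.2:** (a) The map $\Phi$ is $1$-Lipschitz. A $\delta_0$-net of the ball of radius $R+1$ therefore satisfies Lemma D.1, and $O(R^d)$ points suffice for it.

For the lower bound, fix $k-1$ separated centers. Take the points $\mathbf y\in\mathbb Z^d$ with $\|\mathbf y\|\le R-1$ at distance at least $\varepsilon+1$ from these centers. Their number is of order $R^d$. The unit vectors $g^{\mathbf y}$ proportional to $\mathcal A(\pi_{\mathbf y}-\pi_{\mathbf y+\mathbf u})$ belong to $\mathcal G_R$. Their inner products have Gaussian decay in $\|\mathbf y-\mathbf y'\|$, so $\sum_{\mathbf y}g^{\mathbf y}\otimes g^{\mathbf y}\preceq CI$. Hence
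$$cR^dC_{\mathrm a}^{-2}\le\sum_{\mathbf y}\|P_mg^{\mathbf y}\|^2\le Cm.$$

(b) Choose $O(R^{d-1})$ unit vectors $\mathbf v$ such that every point of the ball of radius $R+1$ is within $\delta_0/4$ of some $s\mathbf v$ with $|s|\le R+1$. Let $L=\lceil2(R+1)^2\rceil$. For each $\mathbf v$, take the landmarks $jh\mathbf v$ with $1\le j\le L+1$. This gives $O(R^{d+1})$ landmarks.

As $h\to0$, divided differences show that the span of the features on one line converges to the span of the first $L+1$ Taylor coefficients of $s\mapsto e^{s^2/2}\Phi(s\mathbf v)$ at zero. That space contains $Q_L\Phi(s\mathbf v)$ for all $s$. By (4), for large $R$ we have $\|(I-Q_L)\Phi(s\mathbf v)\|\le\delta_0/4$ whenever $|s|\le R+1$.

For small $h$, the landmarks thus lie in the given neighborhood, and the residual is at most $3\delta_0/4$ on the ball of radius $R+1$. Lemma D.1 gives $C_{\mathrm a}\le2$. Since $P_m$ depends continuously on distinct landmarks, the lemma also applies after a small perturbation. ∎
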